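# A Short Proof of the Benefits of Task-Specific Prompts for In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) determined the optimal weights, prompts and losses of one-layer linear attention for multi-task in-context regression. Their four theorems cover plain training, fine-tuning, joint training and a fully decoupled predictor. We derive all four from one identity. The context enters the prediction only through an unbiased estimate of the task vector, so the error splits into three orthogonal parts: task mean, variation within a task, and sampling noise. A prompt cancels the first part, and completing a square balances the other two. The proof allows arbitrary means, non-commuting covariances, label noise and every context length. It needs no Wishart moment formula and no matrix differentiation. It also corrects two transposes in the published formulas, and shows that two accompanying claims, on the ratio of the loss gaps and on task-specific heads, fail in general.

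## 1 Introduction

A sequence model can learn about a task from the demonstrations in its context, and also from a prompt trained for that task. Chang et al. (2025) studied how these two sources of information interact. With shared weights $W$ and a prompt $p_k$ for task $k$, their objective has the form

$$\min_{W,(p_k)}\ \mathbb E\big[(y-f_W(Z,p_k))^2\big],$$

where $Z$ holds the demonstrations and the query. For linear attention they solved this problem in closed form, along with the variants in which the prompts are absent or are tuned after $W$. They interpret the solutions as a *covariance-mean decoupling*: prompts account for task means, and attention accounts for task covariances.

Their proof uses a Wishart moment formula, a noise lemma, a formula for trace derivatives, and matrix expansions with nine and sixteen terms. The decoupling appears at the end of this calculation. This raises two questions:

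- **Q1.** Is the decoupling already visible in the loss, before anything is optimized?
- **Q2.** Can one argument handle all the training strategies?

We answer both affirmatively. Our contributions are:

1. **One identity for the whole landscape.** For every choice of weights and prompts, the loss is $\sigma^2$ plus three squares, and only one of them involves the prompts (see Section 4.2).
2. **A short proof of the four theorems.** Each follows from this identity in a few lines, with global optimality and uniqueness. The complete argument is in Appendices A, B.1 and C.1, and invokes no earlier result on attention.
3. **Exact comparisons.** Both gaps between the training strategies have order $n^{-2}$ (see Corollary 1). We also give a valid form of the statement about task-specific heads (see Proposition 1). Section 6 has counterexamples to the printed versions.

## 2 Related work

Ahn et al. (2023) and Mahankali et al. (2024) showed that, for centered Gaussian priors, an optimal linear attention layer performs one step of preconditioned gradient descent (PGD). Wu et al. (2024) wrote the excess risk of this step as a completed square, weighted by the second moment of $X^\top\mathbf y/n$. Li et al. (2024) treated general covariances by whitening and computing fourth moments of the design matrix. We borrow whitening, averaging out the query, and completing the square from these works.

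Zhang et al. (2024) allowed one prior with non-zero mean and optimized a gradient step with learnable initialization. Their result contains the case $K=1$ of Theorem 4. Lee et al. (2026) analyze fine-tuning of the attention matrices themselves. The closest work is Chang et al. (2025), to whom the model and Theorems 1–4 are due. Our Proposition 1 adapts their construction and their parity argument, a form of which appears in Mahankali et al. (2024).

The idea behind our proof is classical. In linear Bayes estimation, known to actuaries as credibility theory, one views a sample mean as a parameter plus uncorrelated noise and shrinks it toward the prior mean (Bühlmann, 1967; Bühlmann and Gisler, 2005). Lemma 2 is the standard formula for this shrinkage. Richman et al. (2024) have interpreted attention as credibility weighting in a different architecture. Our contribution is to observe that the three training strategies are instances of this problem with the *same* noise covariance, which can be read off from a single demonstration.

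## 3 Setup and Preliminaries

We write $|v|$ for the Euclidean norm, and $\|B\|_A^2=\operatorname{tr}(BAB^\top)$ for $A\succeq0$. The integers $n,d,K\ge1$ are arbitrary.

### 3.1 In-context learning

**Definition 1 (Multi-task data).** Draw a task $k\in\{1,\dots,K\}$ with probability $\pi_k$, and then a vector $\beta\sim\mathcal N(\mu_k,\Sigma_k)$. For $i\le n+1$, set

$$y_i=x_i^\top\beta+\xi_i,\qquad x_i\sim\mathcal N(0,\Sigma),\quad \xi_i\sim\mathcal N(0,\sigma^2).$$

The $x_i$ and $\xi_i$ are independent of each other and of $(k,\beta)$. Here $\Sigma,\Sigma_k\succ0$ and $\sigma\ge0$.

Tasks of probability zero affect no loss, so we take $\pi_k>0$. The model sees $k$, the context $X=[x_1\cdots x_n]^\top$ and $\mathbf y=(y_1,\dots,y_n)^\top$, and the query $x=x_{n+1}$. It predicts $y=y_{n+1}$.

### 3.2 Single-layer linear attention

The tokens are the column vectors $z_i=(x_i;y_i)$, the query $z=(x;0)$, and a prompt $p_k\in\mathbb R^{d+1}$. Let $G$ be the product of the query and key matrices, and let $a$ be the value matrix applied to the head. The prediction is

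$$f=z^\top G\Big(p_kp_k^\top+\sum_{i=1}^n z_iz_i^\top\Big)a. \tag{1}$$

Section 4 uses the same restriction as Chang et al.

**Assumption 1 (Preconditioning).** The first $d$ rows of $G$ are $[W\ \ 0]$ with $W\in\mathbb R^{d\times d}$. Moreover, $a=(0;1)$ and $p_k=(\bar p_k;1)$.

The prediction then reduces to

$$f=x^\top W(X^\top\mathbf y+\bar p_k). \tag{2}$$

### 3.3 Training strategies

Let $P=[\bar p_1\cdots\bar p_K]^\top$ and $\mathcal L(W,P)=\mathbb E(f-y)^2$.

**Plain training** minimizes $\mathcal L(W,0)$, giving $W_{\rm PT}$ and the loss $\mathcal L_{\rm PT}$.

**Fine-tuning** minimizes $\mathcal L(W_{\rm PT},P)$ over $P$, giving the loss $\mathcal L_{\rm FT}$.

**Joint training** minimizes over both arguments, giving $W_{\rm JT}$ and the loss $\mathcal L_{\rm JT}$.

## 4 Main Results

### 4.1 Optimization landscape

Write $\bar W=\Sigma W$ for any weight matrix $W$, and define

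$$\bar\Sigma=\Sigma\sum_k\pi_k\Sigma_k,\qquad \Delta=\Sigma\sum_k\pi_k\mu_k\mu_k^\top,\qquad \tilde\Sigma=\bar\Sigma+\Delta,\qquad \tau=\operatorname{tr}\tilde\Sigma+\sigma^2 .$$

Chang et al. call $\bar\Sigma$ and $\tilde\Sigma$ the debiased and biased covariances. The next three theorems hold under Definition 1 and Assumption 1.

**Theorem 1 (Plain training).** *The unique optimal weight and its loss satisfy*

$$\bar W_{\rm PT}=\tilde\Sigma\big((n+1)\tilde\Sigma+\tau I\big)^{-1},\qquad \mathcal L_{\rm PT}=\operatorname{tr}\tilde\Sigma+\sigma^2-n\operatorname{tr}(\bar W_{\rm PT}\tilde\Sigma).$$

**Theorem 2 (Fine-tuning).** *The unique optimal prompts and their loss satisfy*

$$\bar p_k=(\bar W_{\rm PT}^{-1}-nI)\Sigma\mu_k,\qquad \mathcal L_{\rm FT}=\mathcal L_{\rm PT}-\operatorname{tr}\big(\Delta(n\bar W_{\rm PT}-I)^2\big).$$

**Theorem 3 (Joint training).** *The unique optimal weight and prompts, and their loss, satisfy*

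$$\bar W_{\rm JT}=\bar\Sigma\big((n+1)\bar\Sigma+\tau I+\Delta\big)^{-1},\qquad \bar p_k=(\bar W_{\rm JT}^{-1}-nI)\Sigma\mu_k,$$

$$\mathcal L_{\rm JT}=\operatorname{tr}\bar\Sigma+\sigma^2-n\operatorname{tr}(\bar W_{\rm JT}\bar\Sigma).$$

These are the exact, noisy versions from the appendix of Chang et al. Their main text sets $\sigma=0$ and abbreviates $\Delta$ to $\mathcal O(1)$ in Theorem 3. We have corrected two transposes:

- Their Theorem 2 has $(n\bar W_{\rm PT}-I)^\top(n\bar W_{\rm PT}-I)$ in place of the square. The two agree when $\bar W_{\rm PT}$ is symmetric, for instance when $\Sigma=I$.
- They stack the prompts as the rows $\mu_k^\top(\bar W^{-1}-nI)\Sigma$. This agrees with our formula when $W$ is symmetric, which always holds for $W_{\rm PT}$ but can fail for $W_{\rm JT}$. The column formula inside their proof agrees with ours.

Example 1 shows that both corrections are needed.

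**Corollary 1.** *We have $\mathcal L_{\rm JT}\le\mathcal L_{\rm FT}\le\mathcal L_{\rm PT}$. If all $\mu_k$ vanish, the three losses are equal. Otherwise both inequalities are strict, and with $\bar Q=I+\tau\tilde\Sigma^{-1}$,*

$$n^2(\mathcal L_{\rm PT}-\mathcal L_{\rm FT})\to\operatorname{tr}(\bar Q\Delta\bar Q)>0,\qquad n^2(\mathcal L_{\rm FT}-\mathcal L_{\rm JT})\to\operatorname{tr}(\bar Q\Delta\bar\Sigma^{-1}\Delta\bar Q)>0$$

*as $n\to\infty$ with the other parameters fixed.*

This recovers the published rate $O(n^{-2})$ for the first gap and sharpens the rate $O(n^{-1})$ for the second. The ratio of the gaps tends to a positive constant, so the published claim that it is $O(1/n)$ is false.

### 4.2 Covariance-mean decoupling as an identity

Pass to the whitened variables

$$u_i=\Sigma^{-1/2}x_i,\quad \theta=\Sigma^{1/2}\beta,\quad m_k=\Sigma^{1/2}\mu_k,\quad V=n\Sigma^{1/2}W\Sigma^{1/2},\quad b_k=\Sigma^{1/2}W\bar p_k .$$

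With expectations that include the random index $k$, set

$$C=\mathbb E(\theta-m_k)(\theta-m_k)^\top,\quad M=\mathbb E\,m_km_k^\top,\quad S=\mathbb E\,\theta\theta^\top=C+M,\quad N=\frac{S+\tau I}{n}.$$

The matrices $C,S,N$ are positive definite. To return to the original variables, apply $B\mapsto\Sigma^{1/2}B\Sigma^{-1/2}$. This map preserves sums, products, inverses and traces, and it sends

$$(C,\ M,\ S,\ V)\ \longmapsto\ (\bar\Sigma,\ \Delta,\ \tilde\Sigma,\ n\bar W). \tag{3}$$

In particular, $\tau=\operatorname{tr}S+\sigma^2$. Lemma 1 shows that for all $W$ and $P$,

$$\boxed{\ \mathcal L(W,P)=\sigma^2+\underbrace{\mathbb E\,|b_k-(I-V)m_k|^2}_{\text{task mean}}+\underbrace{\|I-V\|_C^2}_{\text{task covariance}}+\underbrace{\|V\|_N^2}_{\text{sampling noise}}\ } \tag{4}$$

Without prompts, the first square merges with the second and turns $C$ into $S$. Fine-tuning deletes the first square after $V$ has been chosen. Joint training deletes it before $V$ is chosen. The means still enter the last square through $N$, which is why these prompts give only a partial decoupling.

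## 5 Fully-decoupled Loss

To remove the means from $N$ as well, one centers the labels. Chang et al. do so with the debiased PGD predictor

$$f_{\rm PGD}=x^\top WX^\top(\mathbf y-X\mu_k)+x^\top\mu_k. \tag{5}$$

**Theorem 4.** *Under Definition 1, the unique optimal weight in (5) and its loss satisfy*

$$\bar W_{\rm PGD}=\bar\Sigma\big((n+1)\bar\Sigma+(\operatorname{tr}\bar\Sigma+\sigma^2)I\big)^{-1},\qquad \mathcal L_{\rm PGD}=\operatorname{tr}\bar\Sigma+\sigma^2-n\operatorname{tr}(\bar W_{\rm PGD}\bar\Sigma).$$

The noisy statement in their appendix omits the additive $\sigma^2$, which comes from the noise in the query label.

Now drop Assumption 1 and give each task its own head, so that $a$ in (1) becomes an arbitrary vector $a_k$. Let $\mathcal L_{\rm Attn}$ be the infimum of the loss over $G$ and all $(p_k,a_k)$. Let $\ell_k$ be the least loss of (5) on task $k$ alone.

**Proposition 1.** *We have $\sum_k\pi_k\ell_k\le\mathcal L_{\rm Attn}\le\mathcal L_{\rm PGD}$. Equality holds throughout if the $\Sigma_k$ are equal, or if $\sigma=0$ and the $\Sigma_k$ are proportional.*

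Proposition 1 of Chang et al. asserts $\mathcal L_{\rm Attn}=\mathcal L_{\rm PGD}$ with no condition on the $\Sigma_k$. However, the effective preconditioner in their lower bound depends on $k$, and Example 3 shows that the equality can fail. Theorem 4 does not depend on it.

## 6 Examples

All three examples are exact and have $\sigma=0$.

**Example 1 (The two transposes).** Take $K=n=1$, $d=2$ and $\Sigma=\operatorname{diag}(1,s)$. Choose the prior so that $C=\operatorname{diag}(1,2)$ and $m_1=(1,1)^\top$. The whitened plain-training weight is $V=S(S+N)^{-1}$, where

$$S=\begin{pmatrix}2&1\\1&3\end{pmatrix},\qquad N=\begin{pmatrix}7&1\\1&8\end{pmatrix},\qquad R:=I-V=\frac1{19}\begin{pmatrix}15&-1\\-1&14\end{pmatrix}.$$

By (4), fine-tuning gains $|Rm_1|^2=365/361$ for every $s$. The printed formula gives

$$m_1^\top\Sigma^{-1}R\Sigma Rm_1=(392-13s-14/s)/361,$$

which is negative at $s=31$. At $s=1$, the unique jointly optimal prompt is $NC^{-1}m_1=(15/2,\,5)^\top$, whereas the printed row is $m_1^\top NC^{-1}=(8,\,9/2)$.

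**Example 2 (The ratio of the gaps).** Take $K=d=1$ and $\Sigma=\Sigma_1=\mu_1=1$. Then

$$\mathcal L_{\rm PT}=\frac4{n+2},\qquad \mathcal L_{\rm FT}=\frac{4(n+1)}{(n+2)^2},\qquad \mathcal L_{\rm JT}=\frac4{n+4},\qquad \frac{\mathcal L_{\rm PT}-\mathcal L_{\rm FT}}{\mathcal L_{\rm FT}-\mathcal L_{\rm JT}}=\frac{n+4}{n}.$$

**Example 3 (Heads can beat a shared preconditioner).** Take $n=1$, $d=K=2$, $\pi_1=\pi_2=1/2$, $\Sigma=\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(1,5)$, with any means. Theorem 4 gives $W_{\rm PGD}=\operatorname{diag}(1/6,3/10)$. By construction (8) in Appendix C.2, attention can run (5) with $cW_{\rm PGD}$ on task 1 and $W_{\rm PGD}$ on task 2. Applying (4) to the centered task 1, where $C=I$ and $N=3I$, gives the loss

$$2-\tfrac{14}{15}c+\tfrac{106}{225}c^2 .$$

Its unique minimizer is $c=105/106\ne1$. Hence $\mathcal L_{\rm Attn}<\mathcal L_{\rm PGD}$.

**Discussion.** Decoupling is an orthogonality property of the error, and it holds at every parameter value. The proofs of Theorems 1–4 and Corollary 1 use only the first two moments of the task priors, so these results hold for non-Gaussian priors too. We do not determine $\mathcal L_{\rm Attn}$ for general unequal covariances.

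## References

- K. Ahn, X. Cheng, H. Daneshmand and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.
- H. Bühlmann. Experience rating and credibility. *ASTIN Bulletin* 4, 1967.
- H. Bühlmann and A. Gisler. *A Course in Credibility Theory and its Applications*. Springer, 2005.
- X. Chang, Y. Li, M. Kara, S. Oymak and A. K. Roy-Chowdhury. Provable benefits of task-specific prompts for in-context learning. *AISTATS*, 2025. arXiv:2503.02102.
- C. Lee, J. Sohn and K. Lee. Fine-tuning without forgetting in-context learning: a theoretical analysis of linear attention models. *ICML*, 2026. arXiv:2602.23197.
- Y. Li, A. S. Rawat and S. Oymak. Fine-grained analysis of in-context linear estimation: data, architecture, and beyond. arXiv:2407.10005, 2024.
- A. Mahankali, T. B. Hashimoto and T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. *ICLR*, 2024. arXiv:2307.03576.
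- R. Richman, S. Scognamiglio and M. V. Wüthrich. The credibility transformer. arXiv:2409.16653, 2024.
- J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu and P. L. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? *ICLR*, 2024. arXiv:2310.08391.
- R. Zhang, J. Wu and P. L. Bartlett. In-context learning of a linear transformer block: benefits of the MLP component and one-step GD initialization. arXiv:2402.14951, 2024.

# Appendix

## A Lemmas

**Lemma 1.** *Identity (4) holds for all $W$ and $P$.*

**Proof.** Condition on $(k,\theta)$, and choose an orthonormal basis in which $\theta=(|\theta|,0,\dots,0)^\top$. In this basis $u_i$ has independent standard normal coordinates $g_1,\dots,g_d$, and $y_iu_i$ has coordinates $(|\theta|g_1+\xi_i)g_j$.

The first coordinate has mean $|\theta|$ and variance $2|\theta|^2+\sigma^2$, since $\operatorname{Var}(g_1^2)=2$. Coordinate $j\ge2$ has mean zero and variance $|\theta|^2+\sigma^2$. It is uncorrelated with the others, because the centered factor $g_j$ occurs in none of them. Thus $y_iu_i$ has conditional mean $\theta$ and conditional covariance $\theta\theta^\top+(|\theta|^2+\sigma^2)I$. The demonstrations are conditionally independent, so

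$$\frac1n\sum_{i=1}^ny_iu_i=\theta+e,\qquad \mathbb E[e\mid k,\theta]=0,\qquad \mathbb E\,ee^\top=N .$$

By (2), $f-y=u_{n+1}^\top\delta-\xi_{n+1}$, where

$$\delta=V(\theta+e)+b_k-\theta=\big[b_k-(I-V)m_k\big]-(I-V)(\theta-m_k)+Ve .$$

Since $u_{n+1}$, $\xi_{n+1}$ and $\delta$ are independent, $\mathcal L=\sigma^2+\mathbb E|\delta|^2$. The first summand of $\delta$ depends only on $k$. The second depends only on $(k,\theta)$ and is centered given $k$. The third is centered given $(k,\theta)$. They are therefore orthogonal in $L^2$, and their mean squares are the three terms of (4). ∎

**Lemma 2.** *For $A\succ0$, let $V_A=A(A+N)^{-1}$. Then for every $V$,*

$$\|I-V\|_A^2+\|V\|_N^2=\operatorname{tr}(A-V_AA)+\|V-V_A\|_{A+N}^2. \tag{6}$$

*In particular, the invertible matrix $V_A$ is the unique minimizer of the left side.*

**Proof.** Since $(A+N)V_A^\top=A$, both sides equal $\operatorname{tr}A-2\operatorname{tr}(VA)+\|V\|_{A+N}^2$. ∎

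## B Proofs for Section 4

### B.1 Proof of Theorems 1–3

The first square in (4) equals $\|I-V\|_M^2$ when $P=0$. It vanishes exactly when $b_k=(I-V)m_k$ for all $k$. For invertible $W$, this condition reads

$$\bar p_k=(W^{-1}-n\Sigma)\mu_k=(\bar W^{-1}-nI)\Sigma\mu_k. \tag{7}$$

**1. Plain training.** For $P=0$, the loss is $\sigma^2+\|I-V\|_S^2+\|V\|_N^2$. By Lemma 2 its minimum is $\sigma^2+\operatorname{tr}(S-V_SS)$, attained only at

$$V_S=nS\big((n+1)S+\tau I\big)^{-1}.$$

**2. Fine-tuning.** With $V=V_S$ fixed, the optimal prompts make the first square vanish, so they are given by (7). They lower the loss by $\|I-V_S\|_M^2$. This equals $\operatorname{tr}(M(I-V_S)^2)$, because $V_S$ is a rational function of $S$ and hence symmetric.

**3. Joint training.** By (4) and Lemma 2 with $A=C$, the loss is at least $\sigma^2+\operatorname{tr}(C-V_CC)$. Equality holds exactly when $V$ equals

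$$V_C=nC\big((n+1)C+\tau I+M\big)^{-1}$$

and the prompts are given by (7).

Applying (3) to these formulas gives Theorems 1, 2 and 3. ∎

### B.2 Proof of Corollary 1

Let $R=I-V_S=N(S+N)^{-1}$, which is symmetric and invertible. Since $C+N=S+N-M$, we have

$$(V_S-V_C)(C+N)=S-V_SM-C=RM .$$

Step 2 above, and (6) with $A=C$ and $V=V_S$, now give the exact gaps

$$\mathcal L_{\rm PT}-\mathcal L_{\rm FT}=\|R\|_M^2,\qquad \mathcal L_{\rm FT}-\mathcal L_{\rm JT}=\|V_S-V_C\|_{C+N}^2=\|RM\|_{(C+N)^{-1}}^2 .$$

Each vanishes exactly when $M=0$, that is, when all $\mu_k=0$.

As $n\to\infty$, we have $N\to0$ and $nR\to Q:=I+\tau S^{-1}\succ0$. After multiplication by $n^2$, the gaps therefore tend to $\operatorname{tr}(QMQ)$ and $\operatorname{tr}(QMC^{-1}MQ)$. Both limits are positive if $M\ne0$, and (3) puts them in the stated form. ∎

## C Proofs for Section 5

Let $r_i=y_i-x_i^\top\mu_k=x_i^\top(\beta-\mu_k)+\xi_i$ for $i\le n+1$.

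### C.1 Proof of Theorem 4

The error of (5) is $x^\top W\sum_{i\le n}x_ir_i-r_{n+1}$. This is the plain-training error for the centered task vector $\beta-\mu_k$. As in Chang et al., Theorem 1 with all means set to zero gives the result. ∎

### C.2 Proof of Proposition 1

**1. Upper bound.** For invertible $W$ and scalars $c_k\ne0$, take

$$G=\begin{pmatrix}W&0\\0&0\end{pmatrix},\qquad a_k=c_k\begin{pmatrix}-\mu_k\\1\end{pmatrix},\qquad p_k=\begin{pmatrix}W^{-1}\mu_k\\ \mu_k^\top W^{-1}\mu_k+1/c_k\end{pmatrix}. \tag{8}$$

Then $p_k^\top a_k=1$, $z^\top Gp_k=x^\top\mu_k$ and $z_i^\top a_k=c_kr_i$. So on task $k$, the prediction (1) equals (5) with weight $c_kW$. Choose $W=W_{\rm PGD}$, which is invertible by Theorem 4, and all $c_k=1$.

**2. Lower bound.** Condition on $k$. Each $z_i$ is the same linear function of $(x_i,r_i)$, so (1) has the form

$$f=x^\top\Big(q+\sum_{i\le n}(Bx_i+vr_i)(w^\top x_i+cr_i)\Big)$$

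for a deterministic matrix $B$, vectors $q,v,w$ and scalar $c$. Negating all of $r_1,\dots,r_{n+1}$ preserves their joint law with the features. The part of $f-y$ that is odd under this symmetry is

$$x^\top(cB+vw^\top)\sum_{i\le n}x_ir_i-r_{n+1}.$$

This is the error of (5) with weight $cB+vw^\top$, so its mean square is at least $\ell_k$. Odd and even parts are orthogonal, so the loss on task $k$ is also at least $\ell_k$. Averaging over $k$ gives the bound.

**3. Equality.** Apply Theorem 4 to each task separately. Under either stated condition it gives the same weight for every task. Hence $\mathcal L_{\rm PGD}=\sum_k\pi_k\ell_k$. ∎
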